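\documentclass{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dtv}{d_{TV}}
\newcommand{\eps}{\epsilon}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\vol}{\mathrm{vol}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{prop}[thm]{Proposition}

\title{Testing Log Concavity of Distributions in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
\subsection{Background}

How many observations of a random vector does it take to decide whether its distribution is log-concave? Is checking this assumption harder than using it to estimate the distribution? Log-concavity is one of the main structural assumptions in multivariate statistics, and these questions are natural ones for distribution testing (see \cite{survey}). There one must accept, with probability at least $2/3$, every distribution that has a given property, and reject with the same probability every distribution that is $\eps$-far from all those that have it.

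In one dimension the answer is known. Cheng, Kane and Zheng \cite{ckz} proved the lower bound which, together with earlier algorithms, shows that testing log-concavity on $\{1,\ldots,n\}$ takes $(\sqrt n+\min(n,\eps^{-1/2}))/\eps^2$ samples up to logarithmic factors. The algorithms rely on the structure of the line, and to our knowledge the problem has been open in every dimension $d\geq 2$.

In this paper we solve it, up to logarithmic factors, in every fixed dimension. The same method determines the sample complexity of learning log-concave distributions on $\Z^d$, and of testing log-concavity of a smooth multivariate density.

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$ and call points of $\Z^d$ \emph{bins}. For a distribution $p$ on $\Z^d$, the mass of the bin $x$ is $p_x$, and the mass of a set $E\subset\R^d$ is $p(E)$. Distributions on $[n]^d$ are extended by zero to $\Z^d$. Distances are measured by $\dtv(p,q)=\frac12\|p-q\|_1$. The Euclidean norm of $x$ is $|x|$, and $e_1$ is the first coordinate vector. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute unless they carry a subscript or we say otherwise.

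\subsection{Our Results}

We first fix the meaning of log-concavity on a lattice.

\begin{defn}
A function $p:\Z^d\to[0,\infty)$ is \emph{log-concave} if there is a convex $\phi:\R^d\to\R\cup\{+\infty\}$ with $p_x=e^{-\phi(x)}$ for all $x\in\Z^d$.
\end{defn}

On $[n]^d$ this says that $p_x\geq\prod_i p_{y_i}^{t_i}$ whenever the bin $x$ is a convex combination $\sum_i t_iy_i$ of bins. For $d=1$ it is the usual definition. For $n\leq2$ it holds for every distribution, so we assume throughout that $n\geq3$. We also assume that $\eps$ is less than a small absolute constant.

Our main result is the following tester.

\begin{thm}\label{upper thm}
Log-concavity of a distribution on $[n]^d$ can be tested with
$$O\left(\frac{n^{d/2}}{\eps^2}\right)+O_d\left(\frac{\min(n,\eps^{-1/2})^d\log(1/\eps)}{\eps^2}\right)$$
samples and, for fixed $d$, with $\mathrm{poly}(n,1/\eps)$ operations on real numbers. The second term may also be replaced by $(2d)^{O(d)}\eps^{-d-3}\log(1/\eps)$.
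\end{thm}

Both terms are needed.

\begin{thm}\label{lower thm}
The number of samples used by any tester for log-concavity on $[n]^d$ is at least
$$\Omega\left(\frac{n^{d/2}}{\eps^2}\right)+2^{-O(d)}\,\frac{\min\left(n,\eps^{-1/2}/\log(1/\eps)\right)^d}{\eps^2\log^4(1/\eps)}.$$
\end{thm}

Thus for fixed $d$, up to powers of $\log(1/\eps)$, the sample complexity is
$$\frac{n^{d/2}+\min(n,\eps^{-1/2})^d}{\eps^2}\asymp
\begin{cases}
n^d/\eps^2 & \textrm{if } n\leq\eps^{-1/2},\\
\eps^{-(d+4)/2} & \textrm{if } \eps^{-1/2}\leq n\leq \eps^{-1},\\
n^{d/2}/\eps^2 & \textrm{if } n\geq\eps^{-1}.
\end{cases}$$
The dimension may also grow. For an absolute constant $C$ and all $n\geq(2d/\eps)^C$, the sample complexity is $\Theta(n^{d/2}/\eps^2)$ with absolute constants, the same as for testing uniformity.

The next theorem shows that the second term is the cost of learning.

\begin{thm}\label{learning thm}
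A log-concave distribution on $\Z^d$ can be learned to error $\eps$, with probability $2/3$ and with a log-concave output, from $O_d(\eps^{-(d+4)/2}\log(1/\eps))$ samples. On $[n]^d$ it suffices to take $O_d(\min(n,\eps^{-1/2})^d\eps^{-2}\log(1/\eps))$ samples, and $\Omega_d(\min(n,\eps^{-1/2})^d\eps^{-2})$ are necessary when $\eps$ is small in terms of $d$.
\end{thm}

Finally we consider densities. Here no finite number of samples suffices without a regularity assumption. For $s>0$ and $H>1$, let $\mathcal H^s$ be the set of densities on $[0,1]^d$ with H\"older norm at most $H$. That is, their derivatives of order at most $\lceil s\rceil-1$ are bounded by $H$, and those of top order are H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $H$.

\begin{thm}\label{density thm}
Fix $d$, $s$ and $H$. As $\eps\to0$, the sample complexity of testing log-concavity of a density in $\mathcal H^s$ is, up to powers of $\log(1/\eps)$,
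$$\eps^{-2-d/(2s)}\ \textrm{ for } s\leq1,\qquad \eps^{-2-d/2}\ \textrm{ for } 1\leq s\leq2,\qquad \eps^{-2-d/s}\ \textrm{ for } s\geq2.$$
For $s<1$ this holds up to constant factors. For $s\leq2$ the tester accepts every log-concave density on $[0,1]^d$, smooth or not, with probability at least $2/3$.
\end{thm}

\subsection{Prior and Related Works}

For $d=1$, Acharya, Daskalakis and Kamath \cite{adk} gave a tester with $O(\sqrt n/\eps^2+\eps^{-5})$ samples. Another tester appears in \cite{cdgr}, and \cite{cds} obtained $O(\sqrt n/\eps^2)+\widetilde O(\eps^{-5/2})$. The lower bound of \cite{ckz} shows that the last of these is nearly optimal. For $d\geq2$ we know of no earlier upper bound better than the $O(n^d/\eps^2)$ obtained by learning $p$. Multivariate tests for densities were proposed in \cite{css} and, with finite-sample validity, in \cite{dgwr}, but those papers do not determine the rates in Theorem \ref{density thm}. The first of those rates is Ingster's rate for goodness of fit \cite{ingster}. The third is the estimation rate, in line with the results of Juditsky and Nemirovski \cite{jn} on testing shape constraints in univariate white noise.

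For learning, the optimal bound on $\Z$ and on $\R$ is $\Theta(\eps^{-5/2})$ (see \cite{dks1}). For densities on $\R^d$, \cite{dks2} obtained $\widetilde O_d(\eps^{-(d+5)/2})$, and Kur, Dagan and Rakhlin \cite{kdr} found the optimal exponent $(d+4)/2$. These results do not cover $\Z^d$, where a log-concave distribution need not be close to a discretized log-concave density. For example, every distribution on $\{0,1\}^d$ is log-concave.

Our tester is built on confidence bands. Bands under shape constraints have been studied for univariate regression \cite{dumbgen}, univariate log-concave densities \cite{wasb} and multivariate regression \cite{dms}. Our main geometric lemma is a lattice analogue of an estimate of B\'ar\'any and Larman \cite{bl} for the part of a convex body that lies in small caps.

\subsection{Our Techniques}

We follow the plan of \cite{adk}: estimate $p$ as if it had the property, and then check the estimate on fresh samples. An estimate in total variation is not enough for the second step, so \cite{adk} learn to $\chi^2$ error $\eps^2$. Applied directly, this is too expensive here. For $d\geq2$, even squared Hellinger error $\eps^2$ costs $\Omega_d(\eps^{-(d+1)})$ samples on $\R^d$ \cite{ks}. Instead we compute an interval $[\ell_x,u_x]$ containing $p_x$ for every bin. The relative widths vary greatly from bin to bin, but they are known to the algorithm. Outside a set of small mass, the widths sum to $O(\eps)$. A $\chi^2$ statistic weighted by the widths then verifies the estimate with $O(n^{d/2}/\eps^2)$ samples.

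The interval at $x$ is narrow if $x$ is the center of a heavy parallelepiped on which $\log p$ is nearly linear. Our main task is to show that most bins have such a parallelepiped. Its shape, and even its dimension, must depend on $x$. Volume estimates alone do not suffice, because much more than $\eps$ of the mass may lie on the faces of the convex hull of the support. We therefore count lattice points directly. After lifting to the epigraph of $-\log p$ and passing to a random sublattice, the bad bins become vertices of lattice polytopes in dimension $d+1$. Andrews' theorem \cite{andrews} bounds the number of these, and its exponent gives exactly $\eps^{-(d+4)/2}$.

The lower bounds use the moment matching approach of \cite{ckz}. On the grid we perturb a discrete Gaussian, which stays log-concave when all of its bins are changed independently by small amounts.

Section \ref{band sec} constructs the band and proves Proposition \ref{band prop}, which bounds its width. Section \ref{test sec} derives the learner and the tester. Section \ref{lower sec} proves the lower bounds on $[n]^d$, and Section \ref{density sec} treats densities.

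\section{Generic Confidence Band Construction}\label{band sec}

In this section $p=e^{-\phi}$ is a log-concave distribution on $\Z^d$, and $\delta\in\{1/2,1/4,\ldots\}$ is an accuracy parameter.

\subsection{Construction of $\ell$ and $u$}

We bound $p_x$ using the masses of a few boxes around $x$.

\begin{defn}
A \emph{frame} at $x\in\Z^d$ consists of linearly independent $v_1,\ldots,v_r\in\Z^d$, where $0\leq r\leq d$, and a linear function $\lambda$ on their span. Each $\lambda(v_i)$ must be a multiple of $\delta/(4d)$ in $[-1,1]$. Let $\Pi=\{\sum_it_iv_i:|t_i|\leq1\}$. The \emph{boxes} of the frame are
$$E_0=x+\Pi\qquad\textrm{and}\qquad E_\sigma=x+3\sum_i\sigma_iv_i+\Pi\quad(\sigma\in\{\pm1\}^r).$$
For $r=0$ there are two boxes, both equal to $\{x\}$. The \emph{weight} of a box is $\omega(E)=\sum_{y\in E\cap\Z^d}e^{-\lambda(y-x)}$.
\end{defn}

\begin{lem}\label{certificate lem}
Suppose that $a>0$ and that a frame at $x$ satisfies $p(E_\sigma)\geq a\,\omega(E_\sigma)$ for all $\sigma$ and $p(E_0)\leq a'\omega(E_0)$. Then $a\leq p_x\leq (a')^2/a$.
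\end{lem}
\begin{proof}
The function $h(y)=e^{-\phi(y)+\lambda(y-x)}$ is log-concave on the affine span of the boxes, and $h(x)=p_x$. Each $E_\sigma$ contains a bin $y_\sigma$ with $h(y_\sigma)\geq a$. Write $y_\sigma=x+\sum_it_{\sigma,i}v_i$, so that $\sigma_it_{\sigma,i}\geq2$. For any $c\in\R^r$, taking $\sigma$ to be the signs of $c$ gives $c\cdot t_\sigma\geq2\|c\|_1$. Hence the convex hull of the $y_\sigma$ contains $x+2\Pi$, and $h\geq a$ on this set. In particular $p_x\geq a$.

The box $E_0$ contains a bin $y$ with $h(y)\leq a'$. It is the midpoint of $x$ and $2y-x\in x+2\Pi$. Therefore $(a')^2\geq h(x)h(2y-x)\geq p_xa$.
\end{proof}

Let $\hat p$ be the empirical distribution of $m$ samples. We use the relative form of the Vapnik--Chervonenkis inequality.

\begin{fact}[{\cite[Theorem 5.1]{bbl}}]
Suppose that a family of sets cuts out at most $S$ subsets from any $2m$ points. With probability at least $0.99$, every set $E$ in the family satisfies
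$$|\hat p(E)-p(E)|\leq2\sqrt{\max(\hat p(E),p(E))\,\ln(800S)/m}.$$
\end{fact}

A box is an intersection of $2d$ halfspaces, so for boxes we may take $S=(2m+1)^{2d(d+1)}$. Put $\rho=2\sqrt{\ln(800S)/m}$, so that $\rho^2=O(d^2\log(2m)/m)$. With probability at least $0.99$,
\begin{equation}\label{good event}
\left|\sqrt{\hat p(E)}-\sqrt{p(E)}\right|\leq\rho\quad\textrm{for every box }E.
\end{equation}

\begin{defn}
Let $p^-(E)=\max(0,\sqrt{\hat p(E)}-\rho)^2$ and $p^+(E)=(\sqrt{\hat p(E)}+\rho)^2$. For a frame at $x$, let
$$a=\min_\sigma\frac{p^-(E_\sigma)}{\omega(E_\sigma)},\qquad a'=\frac{p^+(E_0)}{\omega(E_0)}.$$
Define $\ell_x$ to be the supremum of $a$, and $u_x\in[0,\infty]$ the infimum of $(a')^2/a$, over the frames at $x$. When the domain is $[n]^d$, use only frames whose boxes lie in $[1,n]^d$.
\end{defn}

The rest of this section proves the following.

\begin{prop}\label{band prop}
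Suppose that $m$ is at least one of the following, with sufficiently large constants:
\begin{enumerate}[(i)]
\item $C_d\,\delta^{-(d+4)/2}\log(1/\delta)$;
\item $(2d)^{Cd}\,\delta^{-(d+3)}\log(1/\delta)$;
\item $C_d\,n^d\delta^{-2}\log(n/\delta)$, if the domain is $[n]^d$.
\end{enumerate}
Then with probability at least $0.99$ we have $\ell_x\leq p_x\leq u_x$ for all $x$, and
$$\sum_x\min(p_x,u_x-\ell_x)=O(\delta).$$
\end{prop}

\subsection{Counting Lattice Points That Are Rarely Midpoints}

Call a finite set $X\subset\Z^D$ \emph{convex} if $X=\conv(X)\cap\Z^D$. For $x\in X$ let
$$M_X(x)=\{v\in\Z^D:x+v\in X\textrm{ and }x-v\in X\}.$$
This is the set of lattice points in the Macbeath region of $\conv(X)$ at $x$, moved to the origin. We call $x$ a \emph{corner} of $X$ if $M_X(x)=\{0\}$. These notions apply equally to a translate of any lattice of rank $D$. We need two classical results.

\begin{fact}[Andrews \cite{andrews}]\label{andrews fact}
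For $r\geq2$, a polytope in $\R^r$ with vertices in $\Z^r$ and volume $V>0$ has $O_r(V^{(r-1)/(r+1)})$ vertices.
\end{fact}

\begin{fact}[Flatness theorem, \cite{kl}]\label{flatness fact}
There is a constant $C_0$ with the following property. If a convex body $K\subset\R^r$ contains no point of $\Z^r$, then $\max_{y,y'\in K}c\cdot(y-y')\leq C_0r^2$ for some nonzero $c\in\Z^r$.
\end{fact}

The first gives the sharp exponent in the next lemma. The second gives a weaker exponent with a constant that is polynomial in the dimension.

\begin{lem}\label{corner lem}
For $D\geq2$, a convex set $X\subset\Z^D$ has at most $\Gamma|X|^{1-\gamma}$ corners, for each of the choices
$$\textrm{(a)}\ \ \gamma=\frac2{D+1},\ \Gamma=O_D(1);\qquad\qquad\textrm{(b)}\ \ \gamma=\frac1{D+1},\ \Gamma=O(D^4).$$
\end{lem}
\begin{proof}
(a) Let $R=D+1$, and let $Z$ be the set of corners in one residue class modulo $R\Z^D$. There are $R^D$ classes, so it is enough to bound $|Z|$.

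We claim that every $x\in Z$ is a vertex of $\conv(Z)$. Otherwise Carath\'eodory's theorem gives a convex combination $x=\sum_{i=0}^Dt_iy_i$ with $y_i\in Z\setminus\{x\}$ and $t_0\geq1/R$. The vector $v=(y_0-x)/R$ is integral and nonzero. The point $x+v$ lies between $x$ and $y_0$. The point $x-v=(1+1/R)\sum_it_iy_i-y_0/R$ is also a convex combination of the $y_i$. Thus $v\in M_X(x)$, a contradiction.

Translate so that $0\in Z$. Then $Q=\conv(Z)/R$ is a lattice polytope with $|Z|$ vertices. Let $r$ be its dimension. If $r\leq1$ then $|Z|\leq2$. Otherwise, identify the lattice points in the span of $Q$ with $\Z^r$, and triangulate $Q$ using its vertices. For a simplex $\Delta$ of the triangulation, with vertices $y,y+v_1,\ldots,y+v_r$, the interior of $R\Delta$ contains
$$\Big\{Ry+\sum_it_iv_i:0<t_i\leq1\Big\},$$
because $r<R$. This set contains exactly $r!\,\vol(\Delta)$ lattice points, all of which are in $X$. Summing over $\Delta$ gives $\vol(Q)\leq|X|$. By Fact \ref{andrews fact}, $|Z|=O_D(|X|^{(D-1)/(D+1)})$.

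(b) Let $W$ be a positive integer, $t=2C_0D^2/W$ and $\theta=4D^2t$. We show by induction on $r\leq D$ that a convex $X\subset\Z^r$ has at most $\theta|X|+W^r$ corners. The result then follows by taking $r=D$ and $W=\lfloor|X|^{1/(D+1)}\rfloor$. We may assume $\theta<1$, and the case $r=0$ is trivial. If $X$ lies in at most $W$ parallel lattice hyperplanes, we apply the inductive hypothesis to each slice, since a corner of $X$ is a corner of its slice.

Otherwise $K=\conv(X)$ is full-dimensional, and every nonzero integer functional varies by at least $W$ on it. Translate $K$ and $X$ together so that the centroid of $K$ is the origin. Then $-K\subset rK$. By Fact \ref{flatness fact}, every translate of $-tK$ meets $\Z^r$, so the integer translates of $tK$ cover $\R^r$. Since $\R^r$ is connected, two of them intersect. This gives a nonzero $v\in\Z^r$ with $\pm v\in t(K-K)\subset(r+1)tK$. Hence no point of $X'=X\cap(1-(r+1)t)K$ is a corner.

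The covering also shows that $tK$ contains a fundamental domain $F$ of $\Z^r$. The sets $x+F$ for $x\in X$ are disjoint and lie in $(1+t)K$. Those with $x\in X'$ cover $(1-(2r+1)t)K$, because $-F\subset rtK$. Comparing volumes,
$$\frac{|X'|}{|X|}\geq\left(\frac{1-(2r+1)t}{1+t}\right)^r\geq1-r(2r+2)t\geq1-\theta.$$
This completes the induction.
\end{proof}

We pass from corners to points with small $M_X(x)$ by taking a random sublattice, a device used for lattice problems in \cite{khot,dk}.

\begin{lem}\label{midpoint lem}
Let $(\gamma,\Gamma)$ be either pair from Lemma \ref{corner lem}. For a convex $X\subset\Z^D$ and $b>0$, at most $8\Gamma b^\gamma|X|^{1-\gamma}$ points $x\in X$ have $|M_X(x)|\leq b$.
\end{lem}
\begin{proof}
Let $Y$ be the set of these points. We may assume $b\geq1$, as otherwise $Y$ is empty. Choose a prime $P\in[2b,4b]$ and a uniformly random homomorphism $h:\Z^D\to\Z/P\Z$.

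Let $x\in Y$ and let $v\in M_X(x)$ be nonzero. Then $v\notin P\Z^D$, since otherwise $M_X(x)$ would contain the $P+1$ vectors $jv/P$ with $0\leq j\leq P$. So $h(v)=0$ with probability $1/P$. By a union bound, with probability at least $1/2$ the set $M_X(x)$ meets $\ker h$ only at $0$. Fix an $h$ for which this holds for at least half of the $x\in Y$.

The fibers of $h$ divide $X$ into at most $P$ sets $X_c$. Each is convex in a translate of the lattice $\ker h$, and the points just selected are corners of these sets. By Lemma \ref{corner lem} and concavity,
$$|Y|/2\leq\sum_c\Gamma|X_c|^{1-\gamma}\leq\Gamma P^\gamma|X|^{1-\gamma}\leq4\Gamma b^\gamma|X|^{1-\gamma}.\qedhere$$
\end{proof}

\subsection{Regions on Which $\log p$ Is Nearly Linear}

From now on $(\gamma,\Gamma)$ is either pair from Lemma \ref{corner lem} with $D=d+1$. Thus $\gamma$ is $2/(d+2)$ or $1/(d+2)$. For a bin $x$ with $p_x>0$ and for $\eta\in\{1,1/2,1/4,\ldots\}$, let
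$$K_\eta(x)=\{v\in\R^d:\ \phi(x+v)+\phi(x-v)\leq2\phi(x)+2\eta,\quad \phi(x\pm v)\leq\phi(x)+1\}.$$
This set is convex and symmetric about $0$. Let $b_\eta(x)=|K_\eta(x)\cap\Z^d|$, which is finite because each of the corresponding bins $x+v$ has mass at least $p_x/e$. We will show that $p_xb_\eta(x)$ is rarely small. First we need to know that the mass of $p$ is spread over few scales.

\begin{lem}\label{scales lem}
For integers $j\geq0$, let $U_j=\{x\in\Z^d:\phi(x)\leq j\}$ and $\mu_j=e^{-j}|U_j|$. Then $\sum_j\mu_j^{1-\gamma}=O(1)$.
\end{lem}
\begin{proof}
We have $\sum_j\mu_j=\sum_x\sum_{j\geq\phi(x)}e^{-j}\leq2$. Let $c$ be a class modulo $2\Z^d$ that meets the support of $p$, and let $x_c$ be a heaviest bin in it. For $y\in U_j\cap c$, the points $(x_c+y)/2$ are distinct bins of mass at least $e^{-(j+\phi(x_c))/2}$. Hence
$$e^{-j}|U_j\cap c|\leq e^{-(j-\phi(x_c))/2},$$
and the left side vanishes for $j<\phi(x_c)$. Taking cube roots and summing over $j$ and $c$ gives $\sum_j\mu_j^{1/3}\leq7\cdot2^d$. Since $3\gamma/2\leq3/(d+2)\leq1$, H\"older's inequality yields
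$$\sum_j\mu_j^{1-\gamma}\leq\Big(\sum_j\mu_j\Big)^{1-3\gamma/2}\Big(\sum_j\mu_j^{1/3}\Big)^{3\gamma/2}=O(1).\qedhere$$
\end{proof}

\begin{lem}\label{mass lem}
For $\beta>0$, the bins with $p_xb_\eta(x)\leq\beta$ have total mass $O(\Gamma\beta^\gamma\eta^{\gamma-1})$.
\end{lem}
\begin{proof}
Fix an integer $j\geq0$ and consider the bins with $j-1<\phi(x)\leq j$. The set
$$X=\{(y,z)\in\Z^d\times\eta\Z:\ \phi(y)\leq z,\quad j-1\leq z\leq j\}$$
is convex in the lattice $\Z^d\times\eta\Z$, and $|X|\leq2|U_j|/\eta$. Let $z_x=\eta\lceil\phi(x)/\eta\rceil$. Since $j\in\eta\Z$, we have $(x,z_x)\in X$.

Suppose $(v,t)\in M_X(x,z_x)$. Then $\phi(x\pm v)\leq z_x\pm t\leq j$. As $z_x<\phi(x)+\eta$ and $j<\phi(x)+1$, this gives $v\in K_\eta(x)$. Moreover $t$ lies in the interval $[\phi(x+v)-z_x,\ z_x-\phi(x-v)]$, whose length is at most $2z_x-2\phi(x)<2\eta$. So each $v$ allows at most two values of $t$, and $|M_X(x,z_x)|\leq2b_\eta(x)$.

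If $p_xb_\eta(x)\leq\beta$, it follows that $|M_X(x,z_x)|\leq2\beta e^j$. By Lemma \ref{midpoint lem}, these bins have total mass at most
$$e^{1-j}\cdot8\Gamma(2\beta e^j)^\gamma(2|U_j|/\eta)^{1-\gamma}=16e\,\Gamma\beta^\gamma\eta^{\gamma-1}\mu_j^{1-\gamma}.$$
Summing over $j$ and applying Lemma \ref{scales lem} finishes the proof.
\end{proof}

Next we show that the band is narrow at the other bins. Let $B=44(8d)^d$.

\begin{lem}\label{narrow lem}
Assume \eqref{good event}. If $\eta\geq\delta$ and $p_xb_\eta(x)\geq B\rho^2/\eta^2$, then $\ell_x\geq e^{-5\eta}p_x$ and $u_x\leq e^{13\eta}p_x$.
\end{lem}
\begin{proof}
Let $K=K_\eta(x)$ and $S=\frac1{4d}K\cap\Z^d$. Some class modulo $8d\Z^d$ contains at least $b_\eta(x)/(8d)^d$ points of $K$. Subtracting one of them from the others and dividing by $8d$ shows that $|S|\geq b_\eta(x)/(8d)^d$.

Among the bases of the span of $S$ that consist of elements of $S$, choose $v_1,\ldots,v_r$ spanning the largest volume. Replacing $v_i$ by $\sum_jt_jv_j$ multiplies this volume by $|t_i|$, so $S\subset\Pi$. On the other hand $4\Pi\subset K$, by convexity and symmetry. All the boxes lie in $x+4\Pi$. The vertices of this set are in the support of $p$, so the boxes lie in $[1,n]^d$ when the domain is $[n]^d$.

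Since $\phi$ is finite on $x+4\Pi$, its restriction to this set has a subgradient $\lambda_0$ at $x$. For $v\in4\Pi$, the two numbers $\phi(x\pm v)-\phi(x)\mp\lambda_0(v)$ are non-negative and sum to at most $2\eta$. Also $|\lambda_0(v)|\leq1$. Round each $\lambda_0(v_i)$ toward zero to a multiple of $\delta/(4d)$. This defines a frame whose function $\lambda$ is within $\delta\leq\eta$ of $\lambda_0$ on $4\Pi$. Therefore each of its boxes satisfies
$$e^{-3\eta}p_x\leq p(E)/\omega(E)\leq e^{3\eta}p_x.$$

Each box contains at least $|S|$ bins, each of mass at least $p_x/e$. Hence $p(E)\geq16\rho^2/\eta^2$. By \eqref{good event}, $\sqrt{p^\pm(E)}$ differs from $\sqrt{p(E)}$ by at most $2\rho\leq(\eta/2)\sqrt{p(E)}$. Thus $p^-(E)\geq e^{-2\eta}p(E)$ and $p^+(E)\leq e^\eta p(E)$. For this frame we get $a\geq e^{-5\eta}p_x$ and $a'\leq e^{4\eta}p_x$, which gives both bounds.
\end{proof}

\subsection{Proof of Proposition \ref{band prop}}

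\begin{proof}
Assume \eqref{good event}. Then $p^-(E)\leq p(E)\leq p^+(E)$ for every box, so $\ell\leq p\leq u$ by Lemma \ref{certificate lem}.

Let $\eta$ range over the powers of two in $[\delta,1]$, and let $Y_\eta$ be the set of bins in the support with $p_xb_\eta(x)<B\rho^2/\eta^2$. By Lemma \ref{narrow lem}, every other bin in the support has $u_x-\ell_x=O(\eta)p_x$. For each $x$, apply this with the smallest $\eta$ such that $x\notin Y_\eta$. Either this $\eta$ equals $\delta$, or $x\in Y_{\eta/2}$. If there is no such $\eta$, then $x\in Y_1$. In all cases,
\begin{equation}\label{width eq}
\sum_x\min(p_x,u_x-\ell_x)=O\Big(\delta+\sum_\eta\eta\,p(Y_\eta)\Big).
\end{equation}
Lemma \ref{mass lem} gives $\eta\,p(Y_\eta)=O(\Gamma(B\rho^2/\eta)^\gamma)$. These bounds form a geometric series with ratio $2^{-\gamma}$, whose sum is $O((\Gamma/\gamma)(B\rho^2/\delta)^\gamma)$. This is $O(\delta)$ as soon as
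$$\rho^{-2}\geq B\,(\Gamma/\gamma)^{1/\gamma}\,\delta^{-1-1/\gamma}.$$
With choice (a) of Lemma \ref{corner lem}, the right side is $O_d(\delta^{-(d+4)/2})$. With choice (b), it is $(2d)^{O(d)}\delta^{-(d+3)}$. Since $\rho^2=O(d^2\log(2m)/m)$, this proves cases (i) and (ii).

For (iii) we use only $b_\eta(x)\geq1$, which gives $p(Y_\eta)\leq n^dB\rho^2/\eta^2$. The sum over $\eta$ in \eqref{width eq} is then at most $2n^dB\rho^2/\delta$. This is $O(\delta)$ once $\rho^{-2}\geq Bn^d/\delta^2$.
\end{proof}

\section{Multidimensional Log Concavity Testing}\label{test sec}

\subsection{Construction}

Let $\zeta=\eps/10$. Choose $\delta=\Theta(\eps)$ so that the conclusion of Proposition \ref{band prop} reads
\begin{equation}\label{band eq}
\ell\leq p\leq u,\qquad\sum_x\min(p_x,u_x-\ell_x)\leq\zeta.
\end{equation}
We use case (iii) if $n\leq\eps^{-1/2}$, and case (i) otherwise. For the last sentence of Theorem \ref{upper thm} we use case (ii).

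Let $q$ be the least log-concave function with $q\geq\ell$, and let $\bar q=q/\|q\|_1$. The function $q$ exists whenever $\ell$ is bounded, because a supremum of convex functions is convex. If $p$ is log-concave and \eqref{band eq} holds, then $\ell\leq q\leq p$. Hence $\|p-q\|_1\leq\sum_x(p_x-\ell_x)\leq\zeta$, and $\dtv(p,\bar q)\leq\zeta$. This proves the upper bounds in Theorem \ref{learning thm}.

Now let $p$ be an arbitrary distribution on $[n]^d$, and let $N=n^d$. The tester has two steps.
\begin{enumerate}
\item Compute $\ell$, $u$, $q$ and $G=\{x:u_x\leq2\ell_x\}$. Reject unless
$$\ell\leq u,\qquad\|q\|_1\leq1,\qquad\sum_{x\in G}(u_x-\ell_x)\leq\zeta,\qquad\sum_{x\in G}\ell_x\geq1-3\zeta.$$
\item For $x\in G$ let $w_x=u_x-\ell_x+\zeta\ell_x+\zeta/N$. Let $m'=L\sqrt N/\zeta^2$ for a large constant $L$. Take $\mathrm{Poi}(m')$ new samples, and let $n_x$ be the number that land in bin $x$. Accept if and only if
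$$Z:=\sum_{x\in G}\frac{(n_x-m'\ell_x)^2-n_x}{(m')^2w_x}\leq2\zeta.$$
\end{enumerate}
Statistics of this form, with other weights, are used in \cite{adk,vv}.

\begin{lem}\label{chi lem}
Condition on an outcome of Step 1 that does not reject, and let $\Delta=\sum_{x\in G}(p_x-\ell_x)^2/w_x$. Then $|Z-\Delta|\leq(\zeta+\Delta)/2$ with probability at least $0.99$.
\end{lem}
\begin{proof}
The $n_x$ are independent Poisson variables. If $Y\sim\mathrm{Poi}(t)$, then $(Y-t')^2-Y$ has mean $(t-t')^2$ and variance $2t^2+4t(t-t')^2$. Thus $\E Z=\Delta$. With $V=\sum_{x\in G}p_x^2/w_x^2$, we have $p_x/w_x\leq\sqrt V$ for each $x\in G$, and so
$$\mathrm{Var}(Z)\leq\frac{2V}{(m')^2}+\frac{4\sqrt V\Delta}{m'}.$$
Since $w_x\geq\zeta\ell_x$ and $w_x\geq\zeta/N$,
$$V\leq2\sum_{x\in G}\frac{\ell_x^2+(p_x-\ell_x)^2}{w_x^2}\leq\frac{2N}{\zeta^2}+\frac{2N\Delta}\zeta\leq\frac{2N(\zeta+\Delta)^2}{\zeta^4}.$$
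Hence $\mathrm{Var}(Z)=O((\zeta+\Delta)^2/L)$, and Chebyshev's inequality applies.
\end{proof}

\subsection{Proof of Theorem \ref{upper thm}}

\begin{proof}
Suppose that $p$ is log-concave and that \eqref{band eq} holds. Then $\ell\leq u$ and $\|q\|_1\leq1$. For $x\in G$ we have $u_x-\ell_x\leq\ell_x\leq p_x$, so $\sum_G(u_x-\ell_x)\leq\zeta$. For $x\notin G$ we have $u_x-\ell_x\geq u_x/2\geq p_x/2$, so these bins have total mass at most $2\zeta$. It follows that $\sum_G\ell_x\geq1-3\zeta$, and Step 1 does not reject. Moreover $\Delta\leq\sum_G(u_x-\ell_x)\leq\zeta$. On the event of Lemma \ref{chi lem} we get $Z\leq2\zeta$. So the tester accepts with probability at least $0.98$.

Conversely, let $p$ be arbitrary. Suppose that the tester accepts and that the event of Lemma \ref{chi lem} holds. Then $\Delta\leq5\zeta$. The conditions of Step 1 give $\sum_Gw_x\leq3\zeta$, so by Cauchy--Schwarz
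$$\sum_{x\in G}|p_x-\ell_x|\leq\sqrt{15}\,\zeta<4\zeta.$$
Hence $p$ has mass at most $7\zeta$ outside $G$, and $\|p-\ell1_G\|_1\leq11\zeta$. Step 1 also gives $\|q-\ell1_G\|_1\leq3\zeta$ and $\|\bar q-q\|_1\leq3\zeta$. So $p$ is at distance at most $17\zeta/2<\eps$ from the log-concave distribution $\bar q$. Therefore an $\eps$-far distribution is accepted with probability at most $0.01$.

Step 2 uses at most $2m'=O(n^{d/2}/\eps^2)$ samples except with probability $0.01$, in which case we stop and reject. Finally, for fixed $d$ the number of frames is polynomial in $n$ and $1/\eps$. The value $q_x$ is the maximum of $\prod_i\ell_{y_i}^{t_i}$ over the representations $x=\sum_it_iy_i$ as a convex combination of affinely independent bins, and these can be enumerated. This gives the bound on the running time, counting exponentials and logarithms as single operations.
\end{proof}

Since the tester also certifies that $p$ is close to $\bar q$, the same number of samples suffices to test any subclass of the log-concave distributions. One runs it with $\eps/2$ in place of $\eps$ and then checks whether $\bar q$ is within $\eps/2$ of the subclass.

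\section{Lower Bounds for Multidimensional Log Concavity}\label{lower sec}

\subsection{Generic Construction}

As in \cite{ckz}, we start from two distributions on $\R$ with matching moments, only one of which respects an inequality. We want the other to violate it with constant probability. For this we use Chebyshev extrapolation, in the spirit of \cite{jn,wy}.

\begin{lem}\label{moment lem}
For every integer $r\geq2$ there are distributions $F_{yes}$ on $[0,1]$ and $F_{no}$ on $[0,1]\cup\{1+r^{-2}\}$ with the same first $r$ moments, such that $F_{no}$ gives mass at least $2/5$ to $1+r^{-2}$.
\end{lem}
\begin{proof}
Let $z_i=(1+\cos(i\pi/r))/2$ for $0\leq i\leq r$. Lagrange interpolation gives numbers $c_i$, of sign $(-1)^i$, such that $P(1+r^{-2})=\sum_ic_iP(z_i)$ for all polynomials $P$ of degree at most $r$. Taking $P=1$ gives $\sum_ic_i=1$. Taking $P(z)=T_r(2z-1)$, where $T_r$ is the Chebyshev polynomial, gives
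$$\sum_i|c_i|=T_r(1+2r^{-2})\leq T_r(\cosh(2/r))=\cosh2<4.$$
So the positive $c_i$ have sum $S\leq5/2$. Let $F_{yes}$ put mass $c_i/S$ on $z_i$ for even $i$. Let $F_{no}$ put mass $|c_i|/S$ on $z_i$ for odd $i$, and mass $1/S$ on $1+r^{-2}$.
\end{proof}

In the next proposition the domain is a grid or a cube, and on a grid integrals mean sums. Let $f$ be a positive function, and let $v_1,\ldots,v_k$ be functions with disjoint supports such that
$$|v_j|\leq f/4\qquad\textrm{and}\qquad\int v_j^2/f\leq\alpha\int f.$$
For $\xi\in[-1,2]^k$, let $f_\xi=f+\sum_j\xi_jv_j$, and let $p_\xi$ be $f_\xi$ normalized to have mass one.

\begin{prop}\label{lower prop}
Consider a tester that uses $m$ samples and is correct on all the $p_\xi$.
\begin{enumerate}[(a)]
\item Suppose that $p_0$ is log-concave, and that $p_\xi$ is $\eps$-far from log-concave with probability at least $1/4$ for uniform $\xi\in\{\pm1\}^k$. Then $m=\Omega(\alpha^{-1}k^{-1/2})$.
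\item Suppose that $p_\xi$ is log-concave for all $\xi\in[0,1]^k$, and is $\eps$-far from log-concave with probability at least $1/4$ for $\xi\sim F_{no}^k$. Then $m=\Omega(\alpha^{-1}k^{-2/r})$.
\end{enumerate}
\end{prop}
\begin{proof}
Normalize so that $\int f=1$. Repeating the tester a constant number of times reduces its error to $0.01$. A Poisson process with intensity $\kappa f_\xi$, where $\kappa$ is a large constant multiple of $m$, supplies enough samples from $p_\xi$ with probability $0.99$. The resulting test rejects the yes ensemble with probability at most $0.02$, and the no ensemble with probability at least $0.98/4$. Here the yes ensemble is $\xi=0$ in (a) and $\xi\sim F_{yes}^k$ in (b). So the two mixtures of Poisson processes are at distance more than $0.2$.

The restrictions of the process to the supports of the $v_j$ are independent, and the rest of it does not depend on $\xi$. On the $j$th support, let $\Lambda_t$ be the likelihood ratio of $\xi_j=t$ against $\xi_j=0$. The standard formula for Poisson processes gives
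$$\E_0[\Lambda_t\Lambda_{t'}]=e^{a_jtt'},\qquad a_j=\kappa\int v_j^2/f\leq\kappa\alpha.$$

In (a), the $\chi^2$ divergence between the mixtures is therefore $\prod_j\cosh a_j-1\leq e^{k(\kappa\alpha)^2/2}-1$. This forces $\kappa\alpha\sqrt k=\Omega(1)$.

In (b), let $D_i$ be the difference between the $i$th moments of $F_{yes}$ and $F_{no}$. Then $|D_i|\leq2^i$, and $D_i=0$ for $i\leq r$. Suppose that $4\kappa\alpha\leq k^{-2/r}/10$. Then
$$\E_0\left(\E_{t\sim F_{yes}}\Lambda_t-\E_{t\sim F_{no}}\Lambda_t\right)^2=\sum_{i>r}\frac{a_j^iD_i^2}{i!}\leq(4\kappa\alpha)^r.$$
Taking square roots and summing over $j$, the distance between the mixtures is at most $k(4\kappa\alpha)^{r/2}\leq0.1$. This is a contradiction.
\end{proof}

To show that a distribution is far from log-concave we use disjoint three-term progressions, as \cite{ckz} do on the line.

\begin{lem}\label{triple lem}
Suppose that $p(y-h)$ and $p(y+h)$ are positive and within a factor $4$ of each other. If $q$ is log-concave, then
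$$\sum_{z\in\{y-h,y,y+h\}}|p(z)-q(z)|\geq\frac13\left(\sqrt{p(y-h)p(y+h)}-p(y)\right).$$
\end{lem}
\begin{proof}
Let $t$ be the left side, let $g$ be the square root, and let $a=\min(p(y-h),p(y+h))\geq g/2$. We have $q(y\pm h)\geq(1-t/a)p(y\pm h)$. Hence $p(y)+t\geq q(y)\geq(1-t/a)g\geq g-2t$.
\end{proof}

We call the quantity in parentheses the \emph{violation} at $y$. We will also use the following consequence of Markov's inequality:
\begin{equation}\label{markov eq}
\textrm{if }0\leq Y\leq1\textrm{ and }\E Y\geq2/5,\textrm{ then }\Pr(Y\geq1/5)\geq1/4.
\end{equation}

\subsection{Proof of Theorem \ref{lower thm}}

\begin{proof}
For $n_0\geq3$, call $x\in[n_0]^d$ a \emph{middle bin} if $x_1\equiv2\pmod3$ and $x_1<n_0$. The triples $x-e_1,x,x+e_1$ around the middle bins are disjoint. Their number $k$ is at least $n_0^d/5$.

For the first term we adapt Paninski's construction \cite{paninski}. Take $n_0=n$, $f=1$, and $v_x=A1_{\{x\}}$ for each middle bin $x$, where $A$ is a large constant multiple of $\eps$. If $\xi_x=-1$, then $f_\xi$ has violation $A$ at $x$. By \eqref{markov eq} and Lemma \ref{triple lem}, $p_\xi$ is $\Omega(A)$-far from log-concave with probability at least $1/4$. Proposition \ref{lower prop}(a), with $\alpha=A^2/n^d$, gives $m=\Omega(n^{d/2}/\eps^2)$.

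For the second term, let $C$ be a large constant and put
$$r=\lceil\ln(1/\eps)\rceil,\qquad A=C\eps r^2,\qquad n_0=\min(n,\lfloor A^{-1/2}\rfloor).$$
As $\eps$ is small, $A\leq1/9$ and $n_0\geq3$. We work on $[n_0]^d\subset[n]^d$, with
$$f(x)=e^{-A|x|^2},\qquad v_x=-(1-e^{-A})f(x)1_{\{x\}}\quad\textrm{for each middle bin }x.$$

If $\xi\in[0,1]^k$, then $f_\xi(x)=e^{-A(|x|^2+t_x)}$ with $t_x\in[0,1]$ for every bin $x$. Consider the affine function $L_x(y)=|y|^2-|y-x|^2+t_x$. It equals $|x|^2+t_x$ at $y=x$, and it is at most $|y|^2$ at every other bin $y$. So $\max_xL_x$ is a convex function that equals $|y|^2+t_y$ at every $y\in[n_0]^d$. Setting it to $+\infty$ outside $[1,n_0]^d$ shows that $p_\xi$ is log-concave.

On the other hand, $\sqrt{f(x-e_1)f(x+e_1)}=e^{-A}f(x)$. So if $\xi_x=1+r^{-2}$, then $f_\xi$ has violation $r^{-2}(1-e^{-A})f(x)\geq Af(x)/(2r^2)$ at $x$. Along each line in direction $e_1$ the function $f$ varies by a factor of at most $e$. Therefore Lemma \ref{triple lem} applies, and the middle bins carry at least a $1/(5e)$ fraction of the mass of $f$. Apply \eqref{markov eq} to the share of this mass on which $\xi_x=1+r^{-2}$. With probability at least $1/4$ under $F_{no}^k$, the distribution $p_\xi$ is $\Omega(A/r^2)$-far from log-concave. This exceeds $\eps$ if $C$ is large.

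Since $e^{-d}\leq f\leq1$, we may take $\alpha=A^2(e/n_0)^d$. Since $n_0\leq\eps^{-1/2}$, we have $k^{2/r}\leq e^d$. Proposition \ref{lower prop}(b) gives $m=\Omega((n_0/e^2)^d/A^2)$, which is the second term.
\end{proof}

The same family proves the lower bound in Theorem \ref{learning thm}. Take $A=C_d\eps$ and $\xi\in\{0,1\}^k$, with $n_0$ defined from $A$ as before. If $k$ is bounded by a constant, the claim is the $\Omega(\eps^{-2})$ bound for a distribution on two adjacent bins. Otherwise, the Gilbert--Varshamov bound gives $2^{\Omega(k)}$ vectors $\xi$ with pairwise Hamming distances at least $k/4$. For two of them, $|\log(p_\xi/p_{\xi'})|\leq2A$, so the Kullback--Leibler divergence is $O(A^2)$. If $\xi_x\neq\xi'_x$, the values of $\log(p_\xi/p_{\xi'})$ at $x$ and $x+e_1$ differ by $A$. Every bin has mass $\Omega_d(n_0^{-d})$, so $\dtv(p_\xi,p_{\xi'})=\Omega_d(A)>2\eps$. Fano's inequality now gives $m=\Omega(k/A^2)$, as required.

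\section{Log Concavity Testing for Densities}\label{density sec}

Here we prove Theorem \ref{density thm}. In this section constants may depend on $d$, $s$ and $H$.

\subsection{Upper Bounds}

Suppose first that $s\leq2$. Let $s'=\min(s,1)$ and $n=\lceil C\eps^{-1/s'}\rceil$ for a large $C$. For $x\in\R^d$ let $I_x=\prod_i((x_i-1)/n,x_i/n]$. Given samples from a density $f$ on $[0,1]^d$, run the tester of Theorem \ref{upper thm}, with parameter $\eps/10$, on the distribution $p_x=\int_{I_x}f$ over $[n]^d$. The number of samples is
$$O\left(\eps^{-2-d/(2s')}+\eps^{-2-d/2}\log(1/\eps)\right),$$
as claimed. If $f$ is log-concave, then so is $x\mapsto\int_{I_x}f$ on $\R^d$, because convolution preserves log-concavity \cite{prekopa}. Hence $p$ is log-concave, whether or not $f$ is smooth.

Now suppose that $f\in\mathcal H^s$ and that $\dtv(p,q)\leq\eps/10$ for a log-concave $q=e^{-\phi}$. We must show that $f$ is not $\eps$-far from log-concave. The function $g(y)=\min(H,n^de^{-\phi(ny)})$ is log-concave on $[0,1]^d$. Let $\bar f$ and $\bar g$ take the values $n^dp_x$ and $g(x/n)$ on $I_x$, for $x\in[n]^d$. By smoothness, $\|f-\bar f\|_1=O(n^{-s'})$. Since $\bar f\leq H$, we have $\|\bar f-\bar g\|_1\leq\|p-q\|_1\leq\eps/5$. For each $t$, the sets $\{g>t\}$ and $\{\bar g>t\}$ differ only within distance $\sqrt d/n$ of the boundary of the first, which is a convex subset of the cube. So they differ in volume $O(1/n)$, and integrating over $t\in[0,H]$ gives $\|g-\bar g\|_1=O(1/n)$. For large $C$ we conclude that $\|f-g\|_1\leq\eps/2$. Hence $\dtv(f,g/\|g\|_1)\leq\eps/2$.

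For $s>2$ we learn $f$. Project the empirical distribution onto piecewise polynomials of degree less than $s$, on a grid whose side is a small multiple of $\eps^{1/s}$. The bias is a small multiple of $\eps$, and the variance in $L^2$ is $O(\eps^{-d/s}/m)$. So $O(\eps^{-2-d/s})$ samples give an estimate within distance $\eps/3$ of $f$. We accept if it is within $\eps/2$ of a log-concave density.

\subsection{Lower Bounds}

Let $R=1/16$. By smoothing $\max(t,2R^2)$, choose a smooth, convex, non-decreasing function $g$ with $g(t)=2R^2$ for $t\leq R^2$ and $g(t)=t$ for $t\geq3R^2$. Put $\psi(z)=g(|z|^2)-|z|^2$. Then $\psi$ vanishes for $|z|\geq1/8$, it equals $2R^2-|z|^2$ for $|z|\leq R$, and $|z|^2+t\psi(z)$ is convex for every $t\in[0,1]$.

Divide $[0,1]^d$ into $k=T^d$ cubes of side $1/T$, with centers $c_j$. Let $B_j$ be the open ball of radius $1/(64T)$ about $c_j$, and let
$$v_j(y)=-A\,\psi(T(y-c_j)).$$
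In both constructions below $f$ is close to $1$, so we may take $\alpha=O(A^2T^{-d})$. We write $C$ for a large constant and $c$ for a small one.

First take $f=1$, $A=C\eps$ and $T=\lfloor cA^{-1/s}\rfloor$. The H\"older norm of $f_\xi-1$ is $O(AT^s)$, so every $p_\xi$ lies in $\mathcal H^s$. If $\xi_j=1$, then $f_\xi$ has violation at least $AR^2$ at every $y\in B_j$, with step $h=e_1/(4T)$. The balls $B_j$ and $B_j\pm h$ are all disjoint. Integrating Lemma \ref{triple lem} and using \eqref{markov eq} verifies the hypothesis of Proposition \ref{lower prop}(a). Hence
$$m=\Omega(T^{d/2}/A^2)=\Omega(\eps^{-2-d/(2s)}).$$

Next let $\bar s=\max(s,2)$, and take
$$r=\lceil\ln(1/\eps)\rceil,\qquad A=C\eps r^2,\qquad T=\lfloor c(Ar^2)^{-1/\bar s}\rfloor,\qquad f(y)=1-AT^2|y|^2.$$
The H\"older norm of $f_\xi-1$ is $O(AT^{\bar s})$, so again every $p_\xi$ lies in $\mathcal H^s$. For $\xi\in[0,1]^k$ the function $f_\xi$ is positive and concave, hence log-concave.

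Suppose that $\xi_j=1+r^{-2}$, and let $h=e_1/(32T)$. The balls $B_j$ and $B_j\pm h$ are disjoint and lie within distance $R/T$ of $c_j$. In that region $f_\xi(y)$ equals $AT^2r^{-2}|y|^2$ plus an affine function. So for $y\in B_j$, the arithmetic mean of $f_\xi(y\pm h)$ exceeds $f_\xi(y)$ by $A/(1024r^2)$. These two values differ by $O(AT)$, so their geometric mean is smaller than their arithmetic mean by $O(A^2T^2)=O(c^2A/r^2)$. For small $c$ the violation at $y$ is therefore $\Omega(A/r^2)$. As before, this verifies the hypothesis of Proposition \ref{lower prop}(b). Since $T\leq\eps^{-1/2}$, we have $k^{2/r}\leq e^d$, and so
$$m=\Omega(T^d/A^2)=\eps^{-2-d/\bar s}/\log^{O(1)}(1/\eps).$$
The larger of the two lower bounds matches the upper bound for every $s$. This completes the proof of Theorem \ref{density thm}.

\section{Conclusion}

In every fixed dimension, and up to logarithmic factors, testing log-concavity costs as much as the harder of two tasks: testing uniformity and learning a log-concave distribution. The upper bound rests on a confidence band whose total width is controlled by the number of vertices of lattice polytopes.

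Two gaps remain. The second terms of Theorems \ref{upper thm} and \ref{lower thm} differ by a factor of up to $O_d(\log^{d+5}(1/\eps))$. Also, when $d$ grows, we obtain the optimal $\Theta(n^{d/2}/\eps^2)$ only for $n\geq(2d/\eps)^C$. We do not know whether this threshold can be made independent of $d$.

\end{document}
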